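# Maximum bias of projection depth based estimators beyond point-mass contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo, Cui and Young (2004) computed the maximum bias and the contamination sensitivity of the projection depth weighted mean (the Stahel–Donoho location estimator) at elliptical models under point-mass contamination. They conjectured that both formulas hold under arbitrary contamination. We settle this conjecture in dimension $d\ge2$. The sensitivity formula is true under their assumptions. The bias formula is false: for smooth nondecreasing weights that are not flat at the model, the maximum bias exceeds the point-mass bias by an amount of exact order $\varepsilon^2$ as the contamination fraction $\varepsilon$ tends to zero. Under a further tail condition on the weight, we determine the maximum bias through order $\varepsilon^2$ in terms of a variational problem, and show that no fixed number of atoms suffices to attain it. At the standard normal model, with monotone weights scaled to the dimension, we find the limit of the maximum bias divided by $\sqrt d$ for each $\varepsilon<1/2$. We also obtain the exact maximum bias of the projection median at every $d$-version symmetric distribution with unimodal projections.

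*Key words and phrases.* Maximum bias, contamination sensitivity, least favorable contamination, projection depth, Stahel–Donoho estimator, projection median.

## 1. Introduction

The maximum bias of a robust estimator is a supremum over all contaminating distributions, and it can seldom be computed without knowing which of them are least favorable. Point masses play this role for the univariate median [Huber (1964)] and, at spherical models, for the half-space median [Chen and Tyler (2002)] and the projection median [Adrover and Yohai (2002)].

The situation is less clear for the weighted mean of Stahel (1981) and Donoho (1982). Maronna and Yohai (1995) studied its behavior, Gervini (2002) its influence function, and Zuo, Cui and He (2004) its limiting distribution. The closest work to ours is Zuo, Cui and Young (2004), hereafter ZCY. Their Theorem 3.5 gives, for elliptical models and point-mass contamination, a formula for the maximum bias and the equality of the contamination and gross error sensitivities. They conjectured that the restriction to point masses can be dropped. Zuo and Cui (2005) made a parallel conjecture for scatter, which is not treated here. We know of no later resolution of either; see Adrover and Ruiz (2025) for a recent account of maximum bias results.

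This article allows arbitrary contamination and goes beyond ZCY in four respects.

(a) We prove the sensitivity half of the conjecture under the assumptions of their theorem.

(b) We disprove the bias half for all sufficiently small $\varepsilon$, in every dimension $d\ge2$, for smooth nondecreasing weights that are not flat at the model. Under a tail condition on the weight, we give the second-order expansions of the maximum bias over all contaminations and over those with at most $n$ atoms. The two expansions differ for every $n$.

(c) For the standard normal model and monotone weights scaled to the dimension, we prove the $\sqrt d$ growth of the bias that ZCY inferred empirically, and we identify the constant.

(d) For the projection median, we remove a geometric condition from their Theorem 4.3. Their formula turns out to be valid only when that condition holds.

Section 2 fixes the notation. Sections 3 and 4 state the results for weighted means and for medians, and Section 5 discusses examples and limitations. All proofs are in Appendix A.

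## 2. Definitions and notation

Throughout, $d\ge2$, $0<\varepsilon<1/2$ and $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$. For a location functional $T$, let
$$B_n(\varepsilon;T,F)=\sup_G\|T(F(\varepsilon,G))-T(F)\|,$$
where $G$ ranges over the distributions supported on at most $n$ points. For $n=\infty$ there is no restriction on $G$, so $B=B_\infty$ is the maximum bias and $B_1$ is the point-mass bias. The contamination sensitivity [He and Simpson (1993)] is $\gamma(T,F)=\lim_{\varepsilon\to0}B(\varepsilon;T,F)/\varepsilon$. The gross error sensitivity $\gamma^*(T,F)$ is the supremum of the norm of the influence function.

For a distribution $P$ and a unit vector $u$, let $P_u$ be the projection of $P$ on $u$. Outlyingness and projection depth are
$$O(x,P)=\sup_{\|u\|=1}\frac{u'x-\operatorname{Med}(P_u)}{\operatorname{MAD}(P_u)},\qquad \mathrm{PD}(x,P)=\frac1{1+O(x,P)}.$$
A projection median $\mathrm{PM}(P)$ is a minimizer of $O(\cdot,P)$. The projection depth weighted mean with weight $w$ is
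$$\mathrm{PWM}(P)=\int x\,w(\mathrm{PD}(x,P))\,dP\Big/\int w(\mathrm{PD}(x,P))\,dP .$$

In each model below, the projections of $F$ are multiples of a symmetric variable $Z$ with density $h$. Following ZCY, define $d_1$, $m_1(z)$ and $m_2(z)$, which depend on $\varepsilon$, by
$$P(Z\le d_1)=P(|Z-z|\le m_2(z))=\frac1{2(1-\varepsilon)},\qquad P(|Z-z|\le m_1(z))=\frac{1-2\varepsilon}{2(1-\varepsilon)}.$$
Put $d_2=m_2(d_1)$ and $d_0=\max_{0\le z\le d_1}z/m_1(z)$.

## 3. Projection depth weighted means and the Stahel–Donoho estimator

The assumptions of Theorem 3.5 of ZCY are the following.

**(A1)** $F$ is the law of $\Sigma^{1/2}RU$, where $\Sigma$ is positive definite with largest eigenvalue $\lambda_1$, $U$ is uniform on the unit sphere and $R\ge0$ is independent of $U$. The variable $Z=RU_1$ has MAD $1$ and a continuous density $h$ with $h(0)h(1)>0$. The weight $w$ is continuously differentiable on $[0,1]$, with $w(0)=0$ and $w>0$ on $(0,1]$.

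Write
$$W(t)=w\Big(\frac1{1+t}\Big),\qquad V=-W',\qquad \psi(t)=tW(t).$$
The function $\psi$ extends continuously to $[0,\infty]$, with $\psi(\infty)=w'(0)$. Let $\psi^*$ be its maximum and $M\subset(0,\infty]$ its set of maximizers. Set
$$b=\frac1{2h(0)},\quad c=\frac1{4h(1)},\quad D=EW(R),\quad \kappa_1=E[RV(R)],\quad k_0=b\kappa_1E|U_1| .$$

**Theorem 3.1.** *Under (A1), with arbitrary contamination,*
$$\gamma(\mathrm{PWM},F)=\gamma^*(\mathrm{PWM},F)=\frac{\sqrt{\lambda_1}}{D}\sup_{r\ge0}|k_0+\psi(r)|.$$

Point masses are therefore least favorable to first order. For the second order we use two more conditions.

**(A2)** $w$ is nondecreasing, $w'$ is Lipschitz, $V$ is differentiable at $R$ almost surely, and $P(V(R)>0)>0$.

**(A3)** $\psi(\infty)<\psi^*$.

The last two requirements in (A2) follow from the first two when $F$ has an everywhere positive density.

The second-order coefficient has a radial part and an angular part. For the radial part, let
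$$\gamma_0=\frac{k_0+\psi^*}{D},\qquad \kappa_2=E[RV(R)+R^2V'(R)],\qquad S_j(r)=E\big[|U_1|^j\operatorname{sign}(r|U_1|-1)\big].$$
Let $\chi(r)=1$ for $r\ge1$ and $\chi(r)=-1$ for $r<1$. With $W(\infty)=0$, define
$$g(r)=\psi^*\{1+c\chi(r)\}+(b-\gamma_0)W(r)-c\{\gamma_0\kappa_1S_0(r)+b\kappa_2S_1(r)\}.$$
This function is upper semicontinuous on $(0,\infty]$, so it attains its maximum $g^*$ over $M$.

For the angular part, given a distribution function $H$ and $\rho>0$, put
$$H^\rho(t)=\inf_{z\in\mathbb R}\Big\{H(z)+\frac{\rho(t-z)^2}{4b}\Big\}.$$
This is a Moreau envelope of $H$ [Moreau (1965)], and it is again a distribution function. Let $Q(H)=\int t^2\,dH(t)$. For a law $\nu$ on $\mathbb R^{d-1}$ and a unit vector $\omega\in\mathbb R^{d-1}$, let $H_\omega(z)=\nu\{\xi:\omega'\xi\le z\}$. Define
$$J(\nu)=\frac{\psi^*}2\int\|\xi\|^2d\nu+b\varphi_d\,E\big[RV(R)\,Q(H_\Omega^R)\big].$$
Here $\varphi_d$ is the density of $U_1$ at $0$, and $\Omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $R$. Let $j_n$ be the infimum of $J$ over laws supported on at most $n$ points, and $j_\infty$ its infimum over all laws.

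**Theorem 3.2.** *Assume (A1) and (A2), and write $B_n(\varepsilon)=B_n(\varepsilon;\mathrm{PWM},F)$.*

(i) *$j_1=2b^2\varphi_dEV(R)$, $j_{2n}<j_n$ for every finite $n$, and $j_n\downarrow j_\infty$.*

(ii) *As $\varepsilon\to0$, $B(\varepsilon)-B_1(\varepsilon)=O(\varepsilon^2)$, and*
$$\liminf_{\varepsilon\to0}\frac{B(\varepsilon)-B_1(\varepsilon)}{\varepsilon^2}\ \ge\ \frac{\sqrt{\lambda_1}}D(j_1-j_\infty)>0 .$$

(iii) *If (A3) also holds, then for each $n\in\{1,2,\dots,\infty\}$,*
$$B_n(\varepsilon)=\frac{\sqrt{\lambda_1}}D\Big\{\frac{k_0}b\,d_1+\psi^*\varepsilon+(g^*-j_n)\varepsilon^2\Big\}+o(\varepsilon^2).$$

Part (ii) disproves the conjectured bias formula. Under (A3), parts (i) and (iii) show that for each finite $n$ and all small $\varepsilon$, some contamination with at most $2n$ atoms causes more bias than every contamination with $n$ atoms. If $h$ is differentiable at $0$, then $d_1$ in (iii) may be replaced by $b\varepsilon+b\varepsilon^2$.

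The next result keeps $\varepsilon$ fixed and lets the dimension grow. In it, $Z$ is standard normal.

**Theorem 3.3.** *Let $F=N_d(0,I_d)$ and $w(s)=v((1+\sqrt d)s)$. Here $v$ is a fixed bounded, nondecreasing Lipschitz function on $[0,\infty)$, with $v(0)=0$ and $v>0$ elsewhere. Then for every $0<\varepsilon<1/2$,*
$$\lim_{d\to\infty}\frac{B(\varepsilon;\mathrm{PWM},F)}{\sqrt d}=\lim_{d\to\infty}\frac{B_1(\varepsilon;\mathrm{PWM},F)}{\sqrt d}=\sup_{z>0}\frac{\varepsilon d_2\,z\,v(1/z)}{(1-\varepsilon)v(m_1(0))+\varepsilon v(1/z)} .$$

## 4. Projection medians

The law $F$ of $X$ is $d$-version symmetric if $u'X$ is distributed as $a(u)Z$ for every unit vector $u$, where $a$ is positive and even and $Z$ is symmetric. Let $u^0$ maximize $a$. For unimodal $Z$, Theorem 4.3 of ZCY gives the maximum bias $a(u^0)(d_1+d_0d_2)$, provided that
$$a(u)\ge a(u^0)\,u'u^0\quad\text{for all }\|u\|=1.\tag{4.1}$$
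This extended the spherical result of Adrover and Yohai (2002). To dispense with (4.1), define
$$K=\{x:u'x\le a(u)\text{ for all }\|u\|=1\},\qquad \varrho=\max_{x\in K}\|x\| .$$

**Theorem 4.1.** *Let $F$ be $d$-version symmetric, with $h(z)$ nonincreasing in $|z|$. For every $0<\varepsilon<1/2$, and however a deepest point is selected,*
$$B(\varepsilon;\mathrm{PM},F)=B_1(\varepsilon;\mathrm{PM},F)=\varrho\,(d_1+d_0d_2).$$
*Moreover $\varrho\le\max a$, with equality if and only if (4.1) holds for some maximizer $u^0$. If $h$ is continuous at $0$, then $\gamma(\mathrm{PM},F)=\varrho/h(0)$.*

For independent, identically distributed symmetric $\alpha$-stable coordinates, $a(u)=(\sum|u_i|^\alpha)^{1/\alpha}$. When $\alpha<1$, the set $K$ is the cube $[-1,1]^d$. Hence $\varrho=\sqrt d$, whereas $a(u^0)=d^{1/\alpha-1/2}$. The same cube governs half-space depth at these models; see Chen and Tyler (2004) and Bočinec and Nagy (2025).

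## 5. Examples and comparison

**5.1. Weight function.** The weight used by ZCY is $w_1(s)=v(s/s_0)$, where $v(t)=1$ for $t\ge1$ and
$$v(t)=\frac{e^{-k(1-t)^2}-e^{-k}}{1-e^{-k}}\qquad(0\le t<1).$$
It satisfies (A2) at every normal model. Since $\psi(1/s_0-1)=(1-s_0)/s_0$, it satisfies (A3) whenever $2k/(e^k-1)<1-s_0$. This includes their choice $k=3$, $s_0=1/(1+\sqrt d)$, for every $d\ge2$. Theorem 3.3 also covers this choice. The weight $w(s)=s$ violates (A3), but parts (i) and (ii) of Theorem 3.2 still apply to it at normal models.

**5.2. Source of the gap.** The following is the intuition behind the proof. A point mass on the positive first axis makes the projected median jump from $-d_1$ to $d_1$ as $u$ crosses the hyperplane $u_1=0$. Outlyingness is a supremum over $u$. A clean point within an angle of order $\sqrt\varepsilon$ on the positive side therefore uses a direction from the negative side, and it loses weight. This reduces the bias by a term of order $\varepsilon^2$. Splitting the atom by an angle $\eta\sqrt\varepsilon$ recovers an amount of order $\eta\varepsilon^2$, at a cost of order $\eta^2\varepsilon^2$.

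**5.3. Conclusion.** For the weighted mean, under the stated conditions, the point-mass curve has the correct slope at $0$ and the correct high-dimensional normal limit, but it is not the maximum bias curve. The discrepancy is of second order, so it is small when $\varepsilon$ is small. We have not found a closed form for $j_\infty$, or for the maximum bias at fixed $\varepsilon$ and $d$.

## Appendix A. Proofs and auxiliary lemmas

### Preliminaries for Theorems 3.1 and 3.2

Let $T$ be the first coordinate of $\mathrm{PWM}(F(\varepsilon,G))$. When $\Sigma=I$, the set of attainable values of PWM is rotation invariant for each $n$, so $B_n=\sup_GT$. By affine equivariance, a general $\Sigma$ multiplies this by $\sqrt{\lambda_1}$. We therefore take $\Sigma=I$.

We work along arbitrary sequences $\varepsilon\to0$, $G=G_\varepsilon$. Constants $C$ do not depend on $\varepsilon$ or $G$. The symbols $E$ and $o_P$ refer to $(R,U)$, and $E_G$ refers to $Y\sim G$. Note that $R>0$ almost surely.

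Extend $W$ linearly to negative arguments. For $t\ge0$ we have $W(t)\le C(1+t)^{-1}$ and $|V(t)|\le C(1+t)^{-2}$. Under (A2), $V$ has Lipschitz constant at most $C(1+t)^{-3}$ on $[t,\infty)$.

Let $\mu(u)$ and $\sigma(u)$ be the median and the MAD of the projection of $F(\varepsilon,G)$ on $u$. For small $\varepsilon$ they are unique, $\mu$ is odd, $\sigma$ is even, and $|\mu|\le d_1$. They are determined by
$$(1-\varepsilon)P(Z\le\mu)+\varepsilon p=\tfrac12,\qquad(1-\varepsilon)P(|Z-\mu|\le\sigma)+\varepsilon q=\tfrac12,\tag{A.1}$$
for some $p=p(u)$ and $q=q(u)$ satisfying
$$G(u'Y<\mu)\le p\le G(u'Y\le\mu),\qquad G(|u'Y-\mu|<\sigma)\le q\le G(|u'Y-\mu|\le\sigma).$$
Continuity of $h$ gives $d_1=b\varepsilon+o(\varepsilon)$ and, uniformly in $u$ and $G$,
$$\mu=b\varepsilon(1-2p)+o(\varepsilon),\qquad\sigma=1+c\varepsilon(1-2q)+o(\varepsilon).\tag{A.2}$$

For a function $f$ on the sphere with $|f|\le d_1$, put $O_f(x)=\sup_u\{u'x-f(u)\}/\sigma(u)$. The contaminated outlyingness is $O=O_\mu$. If $x=\rho\theta$ with $\rho>0$ and $\|\theta\|=1$, the ratio in the supremum equals
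$$\rho-\rho\|u-\theta\|^2/2+O(\varepsilon(1+\rho)).$$
The supremum may thus be restricted to the cap
$$\Gamma(x)=\{u:\|u-\theta\|^2\le C\varepsilon(1+1/\rho)\}.$$
It also follows that, for all $x$,
$$\big|O_f(x)-\|x\|\big|\le C\varepsilon(1+\|x\|),\qquad(1+\|x\|)\,\big|W(O_f(x))-W(\|x\|)\big|\le C\varepsilon.\tag{A.3}$$

Finally,
$$T=\frac{(1-\varepsilon)N_F+\varepsilon N_G}{(1-\varepsilon)D_F+\varepsilon D_G},$$
where $N_F=E[RU_1W(O(RU))]$, $D_F=EW(O(RU))$, $N_G=E_G[Y_1W(O(Y))]$ and $D_G=E_GW(O(Y))$.

### Proof of Theorem 3.1

Let $s_G(u)=E_G\operatorname{sign}(|u'Y|-1)$, an even function of $u$.

**Lemma A.1.** *Under (A1),*
$$\sup_{u\in\Gamma(RU)}\big\{|\mu(u)-\mu(U)|+|\sigma(u)-1-c\varepsilon s_G(U)|\big\}=o_P(\varepsilon).$$
*Moreover, for some function $\zeta$ with $|\zeta|\le G(\|Y\|\le\varepsilon^{5/6})$,*
$$\mu(U)=b\varepsilon\big\{E_G[\operatorname{sign}(U'Y)I(\|Y\|>\varepsilon^{5/6})]+\zeta(U)\big\}+o_P(\varepsilon).$$

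*Proof.* With probability tending to one, the cap has radius at most $\varepsilon^{1/3}$. Let $\|u-\theta\|\le\varepsilon^{1/3}$, and define
$$A(\theta)=\{y:\|y\|>\varepsilon^{5/6},\ |\theta'y|\le2\varepsilon^{1/12}\|y\|\},\qquad A'(\theta)=\{y:\big||\theta'y|-1\big|\le\varepsilon^{1/3}(1+\|y\|)\}.$$
Since $U_1$ has a continuous distribution, $P(y\in A(U)\cup A'(U))\to0$ uniformly in $y$. (For $\|y\|<1/2$ and small $\varepsilon$, the event $y\in A'(U)$ is empty.) By Fubini's theorem, $G(A(U))$ and $G(A'(U))$ are $o_P(1)$.

For $y\notin A'(\theta)$, the numbers $|u'y-\mu(u)|-\sigma(u)$ and $|\theta'y|-1$ have the same strict sign. Hence $|1-2q(u)-s_G(\theta)|\le2G(A'(\theta))$, and (A.2) gives the claim for $\sigma$.

If $\|y\|\le\varepsilon^{5/6}$, then $|u'y-\theta'y|\le\varepsilon^{7/6}$. If $\|y\|>\varepsilon^{5/6}$ and $y\notin A(\theta)$, then $u'y$ and $\theta'y$ have the same sign, and both exceed $d_1$ in absolute value. Consequently
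$$G\big(u'Y\le\mu(\theta)+\varepsilon^{7/6}\big)\ge G\big(\theta'Y\le\mu(\theta)\big)-G(A(\theta)).$$
As $h$ is bounded below near $0$, this yields $\mu(u)\le\mu(\theta)+\varepsilon^{7/6}+C\varepsilon G(A(\theta))$. Replacing $(u,\theta)$ by $(-u,-\theta)$ gives the matching lower bound. The last assertion follows by splitting $1-2p(\theta)$ in (A.2) over the same three sets of $y$. □

*Proof of Theorem 3.1.* By Lemma A.1,
$$O(RU)=R-\mu(U)-c\varepsilon Rs_G(U)+o_P(\varepsilon).$$
Expand $W$ about $R$ and use bounded convergence, which (A.3) justifies. Since $\mu$ is odd and $s_G$ is even,
$$N_F=\kappa_1E[U_1\mu(U)]+o(\varepsilon),\qquad D_F=D+c\varepsilon\kappa_1Es_G(U)+o(\varepsilon).\tag{A.4}$$
Also $N_G=E_G[Y_1W(\|Y\|)]+O(\varepsilon)$ and $E[U_1\operatorname{sign}(U'y)]=E|U_1|\,y_1/\|y\|$. Therefore
$$\frac{DT}\varepsilon=E_G\Big[\{k_0+\psi(\|Y\|)\}\frac{Y_1}{\|Y\|}I(\|Y\|>\varepsilon^{5/6})\Big]+b\kappa_1E[U_1\zeta(U)]+o(1).$$
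The second term is at most $|k_0+\psi(0)|\,G(\|Y\|\le\varepsilon^{5/6})$ in absolute value. Thus $\limsup DT/\varepsilon\le\sup_r|k_0+\psi(r)|$.

For a fixed point mass at $y\ne0$, the same display identifies the influence function as $\{k_0+\psi(\|y\|)\}y/(D\|y\|)$. This gives both the reverse inequality and the value of $\gamma^*$. □

### Proof of Theorem 3.2

Assume (A1) and (A2), and put $\tau=2\sqrt{b/\rho}$. The infimum defining $H^\rho(t)$ may be restricted to $|t-z|\le\tau$. It follows that $H^\rho$ is continuous and nondecreasing, and that
$$H(t-\tau)\le H^\rho(t)\le H(t).\tag{A.5}$$
The infimum is unchanged if $H(z)$ is replaced by $H(z-)$. We also use the identity
$$Q(H)=\int2|t|\,|I(t>0)-H(t)|\,dt.\tag{A.6}$$

**Lemma A.2.** *Part (i) of Theorem 3.2 holds. The infimum $j_n$ is attained for finite $n$, and $j_1=J(\delta_0)$. The value $j_\infty$ is also the infimum over compactly supported absolutely continuous laws.*

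*Proof.* Suppose that $H_k\to H$ weakly. If $z_k\to z$, all limit points of $H_k(z_k)$ lie in $[H(z-),H(z)]$. Hence $H_k^\rho(t)\to H^\rho(t)$ for every $t$. By (A.6) and Fatou's lemma, $J$ is weakly lower semicontinuous. Its sublevel sets are tight, so $j_n$ is attained.

Next suppose that $\xi\sim\nu$ has a finite second moment, that $\xi_k\to\xi$ almost surely, and that $\|\xi_k\|\le\|\xi\|+1$. By (A.5), the integrands in (A.6) are dominated by $2|t|P(\|\xi\|+1+\tau\ge|t|)$. Since $\rho V(\rho)(1+\tau^2)$ is bounded, the values of $J$ converge. Truncation and rounding then show that $j_n\downarrow j_\infty$. Truncation and the addition of small uniform noise give the last assertion of the lemma.

For $\nu=\delta_0$ we have $H_\omega^\rho(t)=\min(1,t_+^2/\tau^2)$, whose second moment is $2b/\rho$. Thus $J(\delta_0)=2b^2\varphi_dEV(R)$. Moving the atom to $\xi$ translates this law by $\omega'\xi$. The resulting cross term in $Q$ is odd in $\omega$, so $J(\delta_\xi)\ge J(\delta_0)$.

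It remains to prove that $j_{2n}<j_n$. Let $\nu$ be finitely supported, with smallest mass $p_0$. Let $\nu_\eta$ be its convolution with $(\delta_{\eta e_1}+\delta_{-\eta e_1})/2$. Fix $\omega$ and $\rho$, and write $H=H_\omega$ and $\beta=\eta|\omega_1|$. The projection of $\nu_\eta$ has distribution function
$$\tilde H(z)=\{H(z+\beta)+H(z-\beta)\}/2.$$
We claim that
$$\tilde H^\rho(t)=H^\rho(t+\beta)\quad\text{for all }t,\quad\text{if }\beta\le p_0\tau/16.\tag{A.7}$$

The inequality "$\le$" follows from $\tilde H(z)\le H(z+\beta)$. For the converse, take $|t-z|\le\tau$. If $\tilde H(z)=H(z+\beta)$, use $z+\beta$ in the infimum defining $H^\rho(t+\beta)$. Otherwise $\tilde H(z)\ge H(z-\beta)+p_0/2$, and we use $z-\beta$ instead. This raises the quadratic penalty by at most $4\beta/\tau+4\beta^2/\tau^2\le p_0/2$, which proves (A.7).

The mean of $H^\rho$ is $\omega'\bar\xi+\Delta(\omega,\rho)$, where $\bar\xi$ is the mean of $\nu$ and $\Delta=\int(H-H^\rho)\,dt$. Here $\Delta>0$, because $H^\rho\le H$, and $H^\rho$ is continuous while $H$ is not. By (A.7), for small $\eta$,
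$$Q(\tilde H^\rho)-Q(H^\rho)=-2\beta\{\omega'\bar\xi+\Delta(\omega,\rho)\}+\beta^2 .$$
For every $\eta$, we have $H^\rho(t-\beta)\le\tilde H^\rho(t)\le H^\rho(t+\beta)$. So the left side of the last display is $O(\eta(1+\tau))$ for $\eta\le1$. Dominated convergence and $E[|\Omega_1|\Omega]=0$ now give
$$\lim_{\eta\downarrow0}\frac{J(\nu_\eta)-J(\nu)}\eta=-2b\varphi_dE\big[RV(R)|\Omega_1|\Delta(\Omega,R)\big]<0 .$$
Apply this to a minimizer for $j_n$. □

We next separate two nonnegative losses from the numerator of $T$. Write $Y=r\Theta$, with $r=\|Y\|$ and $\Theta=e_1$ if $Y=0$. For a constant $\ell\in[-d_1,d_1]$, the function $O_\ell$ is even, and $O_{d_1}\le O\le O_{-d_1}$. Since $W$ is nonincreasing,
$$N_F=N^0-L,\qquad N_G=N^1-L',$$
where
$$N^0=E\big[RU_1^+\{W(O_{d_1}(RU))-W(O_{-d_1}(RU))\}\big],\qquad N^1=E_G[rW(O(Y))],$$
$$L=E\big[R|U_1|\,\big|W(O(RU))-W(O_{d_1\operatorname{sign}U_1}(RU))\big|\big],\qquad L'=E_G[(1-\Theta_1)rW(O(Y))].$$
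Put $\Lambda=k_0d_1/b+\psi^*\varepsilon$.

Call a sequence $G_\varepsilon$ *regular with limits* $(\Pi,\nu)$ if three conditions hold:

- $\Theta\to e_1$ in probability;
- $r$ converges in law on $[0,\infty]$ to $\Pi$, and $\Pi(M)=1$;
- $\xi_\varepsilon=-(\Theta_2,\dots,\Theta_d)'/\sqrt\varepsilon$ converges in law to $\nu$.

Given $r_0\in M$ and a compactly supported $\nu$, the *test sequence* for $(r_0,\nu)$ consists of the laws of
$$Y=r_\varepsilon\big(\sqrt{1-\varepsilon\|\xi\|^2},\,-\sqrt\varepsilon\,\xi'\big)',\qquad\xi\sim\nu .$$
Here $r_\varepsilon=r_0+\varepsilon^{3/4}$ if $r_0<\infty$, and $r_\varepsilon=\varepsilon^{-2}$ if $r_0=\infty$. This sequence is regular with limits $(\delta_{r_0},\nu)$.

**Lemma A.3.** (i) *Uniformly in $G$, $DT\le\Lambda+C\varepsilon^2$. Every sequence with $DT\ge\Lambda-O(\varepsilon^2)$ has a regular subsequence.*

(ii) *Along a regular sequence,*
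$$DT\le\Lambda+\varepsilon^2\int g\,d\Pi-(1+O(\varepsilon))(L+\varepsilon L')+o(\varepsilon^2),$$
*with equality for test sequences.*

*Proof.* The function $f(\ell)=O_\ell(RU)$ is convex on $[-d_1,d_1]$. Its negative derivative lies between the infimum and the supremum of $1/\sigma$ on $\Gamma(RU)$. By Lemma A.1, uniformly in $\ell$,
$$f(\ell)=R-\ell-c\varepsilon Rs_G(U)+o_P(\varepsilon),\qquad-f'(\ell)=1-c\varepsilon s_G(U)+o_P(\varepsilon).$$
Hence
$$-V(f(\ell))f'(\ell)=V(R)-\ell V'(R)-c\varepsilon s_G(U)\{V(R)+RV'(R)\}+o_P(\varepsilon).$$
Also $R\,|V(f(\ell))f'(\ell)+V(R)|\le C\varepsilon$. Integrate over $\ell\in[-d_1,d_1]$, multiply by $RU_1^+$ and take expectations. Bounded convergence gives
$$N^0=k_0d_1/b-bc\kappa_2\varepsilon^2E[|U_1|s_G(U)]+o(\varepsilon^2).\tag{A.8}$$

(i) By (A.3), (A.8) and $L\ge0$,
$$DT\le\Lambda-\varepsilon E_G[\psi^*-\Theta_1\psi(r)]+C\varepsilon^2 .$$
The integrand is at least $\max\{\psi^*-\psi(r),\,\psi^*(1-\Theta_1)/2\}$. So if $DT\ge\Lambda-O(\varepsilon^2)$, then $E_G[\psi^*-\psi(r)]$ and $E_G(1-\Theta_1)$ are $O(\varepsilon)$. In particular, $E_G\|\xi_\varepsilon\|^2$ is bounded. A regular subsequence exists by tightness.

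(ii) Along a regular sequence, $s_G(u)\to\int\operatorname{sign}(r|u_1|-1)\,d\Pi(r)$ for almost every $u$. Thus $E[|U_1|^js_G(U)]\to\int S_j\,d\Pi$. By (A.4), the denominator of $T$ is
$$D+\varepsilon\int(-D+c\kappa_1S_0+W)\,d\Pi+o(\varepsilon).\tag{A.9}$$

Taking $u=\Theta$ in the definition of $O(Y)$ shows that $r\le d_1+\sigma(\Theta)O(Y)$. Hence
$$rW(O(Y))\le d_1W(O(Y))+\psi^*\sup_u\sigma(u).$$
For every $u$ we have $q(u)\ge G(r<1-C\varepsilon)$, and the lower limit of this probability is at least $\Pi[0,1)$. By (A.2),
$$N^1\le\psi^*+\varepsilon\int(bW+c\psi^*\chi)\,d\Pi+o(\varepsilon).\tag{A.10}$$
Substitute (A.8)–(A.10) into $T$ and use $\Lambda=D\gamma_0\varepsilon+o(\varepsilon)$. The coefficient of $\varepsilon^2$ in $DT$, apart from the losses, is the $\Pi$-integral of
$$-k_0-bc\kappa_2S_1+bW+c\psi^*\chi+\gamma_0(D-c\kappa_1S_0-W),$$
which equals $g$.

It remains to show that (A.10) is an equality for a test sequence. If $y$ and $\tilde y$ are support points and $u\in\Gamma(y)$, then $u'\tilde y=r_\varepsilon(1-O(\varepsilon))$. So on $\Gamma(y)$ we have $\mu=d_1$, with $q=0$ if $r_0\ge1$ and $q=1$ if $r_0<1$. By (A.1), $\sigma$ is constant on this cap, with value $\sigma_\varepsilon=1+c\varepsilon\chi(r_0)+o(\varepsilon)$. Therefore $O(y)=(r_\varepsilon-d_1)/\sigma_\varepsilon$ and
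$$r_\varepsilon W(O(y))=d_1W(O(y))+\sigma_\varepsilon\psi(O(y)).$$
Finally, $\psi(O(y))=\psi^*-O(\varepsilon^{3/2})$. For $r_0<\infty$ this holds because $\psi'(r_0)=0$ and $\psi'$ is Lipschitz. For $r_0=\infty$ it holds because $\psi(t)=\psi(\infty)+O(1/t)$. □

**Lemma A.4.** *Consider a regular sequence with limits $(\Pi,\nu)$.*

(i) *If $\Pi\{\infty\}=0$, then $\liminf(L+\varepsilon L')/\varepsilon^2\ge J(\nu)$.*

(ii) *If each $G_\varepsilon$ is a point mass on the positive first axis, then $\liminf L/\varepsilon^2\ge J(\delta_0)$.*

(iii) *For a test sequence, $L+\varepsilon L'=O(\varepsilon^2)$. If $r_0<\infty$ or $\nu$ is absolutely continuous, then $(L+\varepsilon L')/\varepsilon^2\to J(\nu)$.*

*Proof.* We have $1-\Theta_1\ge\varepsilon\|\xi_\varepsilon\|^2/2$, and $rW(O(Y))\to\psi^*$ in probability. Hence
$$\liminf L'/\varepsilon\ge\frac{\psi^*}2\int\|\xi\|^2d\nu.$$
For test sequences, $L'/\varepsilon$ converges to the right side.

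To treat $L$, put $\theta=(\sqrt\varepsilon\,t,\sqrt{1-\varepsilon t^2}\,\omega')'$ and
$$\mathcal E_\varepsilon(\rho,t,\omega)=\varepsilon^{-1}\big|W(O(\rho\theta))-W(O_{d_1\operatorname{sign}t}(\rho\theta))\big| .$$
The density of $U_1$ is $\varphi_d(1-z^2)^{(d-3)/2}$, so
$$\frac L{\varepsilon^2}=\varphi_d\,E\int_{\varepsilon t^2<1}R\,|t|\,\mathcal E_\varepsilon(R,t,\Omega)\,(1-\varepsilon t^2)^{(d-3)/2}\,dt.\tag{A.11}$$

(i) Fix $\rho>0$, $t\ne0$ and $\omega$. Directions in $\Gamma(\rho\theta)$ have the form $u=(\sqrt\varepsilon\,z,\ \omega'+O(\sqrt\varepsilon))'$, with $z$ bounded. If $z\to z_0$, then $(u'Y-\mu(u))/(r\sqrt\varepsilon)$ converges in law to $z_0-\omega'\xi$. All limit points of $1-p(u)$ therefore lie in $[H_\omega(z_0-),H_\omega(z_0)]$.

Since $\Pi\{\infty\}=0$, we also have $q(u)\to1$ uniformly on the cap. Thus $\sigma=1+c'\varepsilon+o(\varepsilon)$ on the cap, with $c'=-c$. For each of the functions $f=\mu$, $d_1$ and $-d_1$, it follows that
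$$O_f(\rho\theta)=\rho-c'\varepsilon\rho-\inf_u\{\rho\|u-\theta\|^2/2+f(u)\}+o(\varepsilon).$$
Now $\|u-\theta\|^2\ge\varepsilon(z-t)^2$, with asymptotic equality when the last $d-1$ coordinates of $u$ form a positive multiple of $\omega$. By (A.2), for $f=\mu$ the infimum divided by $\varepsilon$ tends to
$$\inf_z\{\rho(z-t)^2/2+b(2H_\omega(z)-1)\}=b\{2H_\omega^\rho(t)-1\}.$$
For $f=\pm d_1$ it tends to $\pm b$. Consequently
$$\mathcal E_\varepsilon(\rho,t,\omega)\to2bV(\rho)\,|I(t>0)-H_\omega^\rho(t)|.\tag{A.12}$$
Fatou's lemma, (A.11) and (A.6) prove (i).

(ii) Let $t>0$, and take $u=(-d_1/r,\sqrt{1-d_1^2/r^2}\,\omega')'$. The atom projects to $-d_1$, so $\mu(u)=-d_1$ and $q(u)=1$. Since $r$ stays bounded away from $0$,
$$O(\rho\theta)\ge\rho+\varepsilon(c\rho+b-\rho t^2/2)+o(\varepsilon).$$
On the other hand, $\sigma\ge1-c\varepsilon-o(\varepsilon)$ everywhere, so
$$O_{d_1}(\rho\theta)\le\rho+\varepsilon(c\rho-b)+o(\varepsilon).$$
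Thus $\liminf\mathcal E_\varepsilon\ge V(\rho)(2b-\rho t^2/2)_+$. This is the right side of (A.12) for $\nu=\delta_0$. That right side vanishes for $t<0$, so Fatou's lemma applies again.

(iii) If $r_0<\infty$, (A.12) has already been proved. Suppose that $r_0=\infty$ and $\nu$ is absolutely continuous. Then $r_\varepsilon\sqrt\varepsilon\to\infty$ and $\omega'\xi$ has no atoms, so $G(|u'Y|\le2)\to0$ uniformly on the cap. Hence $q(u)\to0$, and the proof of (A.12) goes through with $c'=c$.

To pass to the limit in (A.11), consider any test sequence, with constants now allowed to depend on $\nu$. If $|t|>C(1+\rho^{-1/2})$, then every $u\in\Gamma(\rho\theta)$ satisfies $\operatorname{sign}(t)\,u'y>d_1$ on the support of $G$. In that case $\mu=d_1\operatorname{sign}t$ on the cap, and $\mathcal E_\varepsilon=0$. For all $t$, we have $\mathcal E_\varepsilon\le C(1+\rho)^{-2}$. Hence, for fixed $\rho$, the integral over $(t,\omega)$ converges whenever (A.12) holds.

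Since $E[|U_1|I(|U_1|\le z)]\le Cz^2$ for all $z>0$, the conditional contribution of $R=\rho$ to $L/\varepsilon^2$ is at most
$$C\rho(1+\rho)^{-2}(1+1/\rho)\le C.$$
This proves the bound $O(\varepsilon^2)$, and the limit follows by bounded convergence in $R$. □

*Proof of Theorem 3.2.* Part (i) is contained in Lemma A.2.

For the lower bounds, let $r_0$ maximize $g$ on $M$, and apply Lemmas A.3(ii) and A.4(iii) to test sequences. Absolutely continuous laws $\nu$ with $J(\nu)$ near $j_\infty$ give
$$DB\ge\Lambda+(g^*-j_\infty)\varepsilon^2+o(\varepsilon^2).\tag{A.13}$$
The choice $\nu=\delta_0$ gives $DB_1\ge\Lambda-O(\varepsilon^2)$. Together with Lemma A.3(i), this shows that $B-B_1=O(\varepsilon^2)$. Under (A3) we have $r_0<\infty$, and a minimizer for $j_n$ gives the analogue of (A.13) for each finite $n$.

For the upper bounds, take any sequence $\varepsilon\to0$ and admissible $G_\varepsilon$ with $T\ge B_n-\varepsilon^3$. Since $B_n\ge B_1$, Lemma A.3(i) provides a regular subsequence. For finite $n$, its limit $\nu$ has at most $n$ support points. Under (A3) we have $\Pi\{\infty\}=0$, so Lemmas A.3(ii) and A.4(i) yield
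$$DB_n\le\Lambda+(g^*-j_n)\varepsilon^2+o(\varepsilon^2).\tag{A.14}$$
This proves (iii).

For $n=1$, (A.14) holds without (A3). Indeed, by symmetry, the bias caused by a point mass is parallel to its location. We may therefore take the atoms on the first axis, and regularity places them eventually on its positive half. Lemma A.4(ii) then replaces Lemma A.4(i). Combining (A.13) with (A.14) for $n=1$ proves (ii). □

### Proofs of Theorems 3.3 and 4.1

In both theorems $Z$ is symmetric and unimodal. Hence $m_1$ and $m_2$ are positive, continuous, even and nondecreasing in $|z|$ on $[-d_1,d_1]$. Let $\bar\mu=\mu(u)/a(u)$ and $\bar\sigma=\sigma(u)/a(u)$, with $a\equiv1$ in Theorem 3.3. The equations (A.1), applied to the rescaled projections, give
$$|\bar\mu|\le d_1,\qquad m_1(0)\le m_1(\bar\mu)\le\bar\sigma\le m_2(\bar\mu)\le d_2.\tag{A.15}$$
For $G=\delta_y$ and $\bar y=u'y/a(u)$, they give
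$$\bar\mu=\operatorname{Med}\{-d_1,\bar y,d_1\},\qquad\bar\sigma=\operatorname{Med}\{m_1(\bar\mu),|\bar y-\bar\mu|,m_2(\bar\mu)\}.\tag{A.16}$$
These facts are also Lemmas A.2 and A.3 of ZCY.

*Proof of Theorem 3.3.* For every $G$, we have $|N_F|\le\sup v$. By (A.15), $O(x)\le(\|x\|+d_1)/m_1(0)$. Since $\|X\|/\sqrt d\to1$ in probability for $X\sim F$, there are numbers $D_d\to v(m_1(0))>0$ such that $D_F\ge D_d$ for all $G$.

Put $z(y)=(1+O(y))/(1+\sqrt d)$. The weight of $y$ is $v(1/z(y))$, and (A.15) gives $\|y\|\le d_1+d_2(1+\sqrt d)z(y)$. A ratio of integrals is at most the supremum of the ratio of the integrands. Thus
$$T\le O(1)+(1+\sqrt d)\sup_{z>0}\frac{\varepsilon d_2\,z\,v(1/z)}{(1-\varepsilon)D_d+\varepsilon v(1/z)} .$$
As $zv(1/z)$ is bounded, the supremum converges to the asserted limit.

Conversely, fix $z>0$ and take $G=\delta_y$ with $y=(d_1+d_2z\sqrt d)e_1$. By (A.16), $O(y)=z\sqrt d$ once $z\sqrt d\ge1$. Directions orthogonal to $e_1$ give $O(x)\ge\|(x_2,\dots,x_d)\|/m_1(0)$, so $D_F\to v(m_1(0))$. Hence $T/\sqrt d$ converges to the ratio in the theorem at this $z$. □

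*Proof of Theorem 4.1.* The argument adapts the upper bound and the distant point mass used by Adrover and Yohai (2002) and ZCY. The new step is to work with the body $K$.

Note that $\mathrm{PM}(F)=0$. The function $a$ is continuous, because the law of $u'X$ depends weakly continuously on $u$. By (A.15), $O(0)\le d_0$ for every $G$. Any deepest point $x$ therefore satisfies
$$u'x\le\mu(u)+d_0\sigma(u)\le a(u)(d_1+d_0d_2)\quad\text{for all }\|u\|=1.$$
So $x\in(d_1+d_0d_2)K$, which proves the upper bound.

For the lower bound, choose $x^*\in K$ with $\|x^*\|=\varrho$. Let $G=\delta_y$ with $y=\kappa x^*$, and put
$$t=\frac{d_1+d_0d_2}{\kappa+d_0d_2}.$$
Take $\kappa$ so large that $t<1$ and $d_1/t>d_1+d_2$.

We first show that $O(ty)\le d_0(1-t)$. It suffices to bound $|t\bar y-\bar\mu|/\bar\sigma$ over directions with $\bar y\ge0$, and $x^*\in K$ gives $\bar y\le\kappa$. If $t\bar y\le\bar\mu$, the ratio is at most $(1-t)\bar\mu/m_1(\bar\mu)\le(1-t)d_0$. Otherwise $\bar y>d_1/t$, so $\bar\mu=d_1$ and $\bar\sigma=d_2$. The ratio is then at most $(t\kappa-d_1)/d_2=d_0(1-t)$.

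Let $z^*>0$ attain $d_0$, and let $\omega$ be a unit vector orthogonal to $y$. For large $\kappa$, each of the open quarter circles joining $\pm\omega$ to $y/\|y\|$ contains a direction $u_\pm$ with $\bar y=z^*$. There $\bar\mu=z^*$ and $\bar\sigma=m_1(z^*)$. Any deepest point $x$ thus satisfies
$$d_0\Big(1-\frac{u_\pm'x}{u_\pm'y}\Big)\le O(x)\le d_0(1-t),$$
that is, $u_\pm'(x-ty)\ge0$. Since $y$ is a positive combination of $u_+$ and $u_-$, we obtain $y'(x-ty)\ge0$. Hence $\|x\|\ge t\kappa\varrho$, which tends to $\varrho(d_1+d_0d_2)$ as $\kappa\to\infty$.

Every nonzero $x\in K$ satisfies $\|x\|\le a(x/\|x\|)$. So $\varrho\le\max a$, with equality exactly when $a(u^0)u^0\in K$ for some maximizer $u^0$. This is (4.1).

Finally, as $\varepsilon\to0$, both $d_2$ and $m_1(z)$ tend to $\operatorname{MAD}(Z)$, uniformly in $0\le z\le d_1$. If $h$ is continuous at $0$, then $d_0d_2\sim d_1\sim\varepsilon/(2h(0))$, which gives the sensitivity. □
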